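# Convex approximations of risk-averse integer recourse models with many independent blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage risk-averse recourse models whose second stage consists of $n$ independent random blocks, such as clients or orders. The blocks use bounded integer amounts of a fixed number of resources, and deviations from the integer capacities are penalized linearly at bounded rates. Second-stage variables may be binary and all data may be discrete. Hence total variation error bounds do not apply, and the Shapley–Folkman lemma bounds the non-convexity only by a constant. We construct a convex approximation with absolute error $O(n^{-1/2})$ for every law invariant coherent risk measure with bounded distortion. This rate holds at all capacities where the blocks' responses to the LP prices satisfy a quantitative aperiodicity condition. It does not require a vanishing integrality gap, and an example with the conditional value-at-risk shows that it is optimal. We also prove that, between such capacities, Benders cuts combining the LP slope with the exact integer value are valid up to an error of the same order. This gives a decomposition algorithm with a large-sample performance guarantee for spectral risk measures and finite first-stage sets.

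**Keywords** Stochastic programming · Integer recourse · Risk aversion · Convex approximations · Discrete distributions

## 1 Introduction

In many planning problems capacity is installed first, and indivisible requests are assigned to it once they become known. Two-stage recourse models describe such problems by integer second-stage variables, and they express aversion to high costs by a risk measure. The integer variables make the objective non-convex, which rules out the usual decomposition methods for continuous recourse.

One remedy is to replace the objective by a nearby convex function. This approach was developed for risk-neutral models [1–4] and later for the conditional value-at-risk (CVaR) [5]. Van Beesten, Romeijnders and Roodbergen [6] extend it to law invariant coherent risk measures. Their error bound is proportional to the total variation of the density of the right-hand side, so it is small when that density is widely spread. The recent bounds of Kryeziu [7] are also expressed in variations of a density.

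This theory needs continuous noise in every second-stage constraint. That excludes discrete data. It also excludes binary variables, since $y\le 1$ is a constraint without noise. The sampling result in [6] presupposes an underlying density, and the bounds in [8], which allow discrete distributions, concern simple integer recourse. Yet the experiments in [6] obtain good solutions for the stochastic server location problem [9]. There the assignments are binary, the only randomness is whether each client appears, and the capacity constraints have deterministic right-hand sides. This raises the question whether many small random events can do the work of one widely spread density.

Known results on large separable problems do not answer this question. The Shapley–Folkman lemma bounds the integrality gap by a constant [10]. The value of a random multiknapsack problem is understood on the scales $n$ and $\sqrt n$ [11, 12], which are too coarse to detect that constant. For suitable continuous distributions of the coefficients the gap itself is small [13, 14], but for discrete data it need not be. Eisenbrand and Rothvoss [15] and Ligthart [16] show that integer value functions are convex on each residue class of a large modulus, and Qu, Yan and Kuo [17] use cuts with a separate intercept for each class. These results do not imply that one convex function fits all classes.

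The first contribution of this paper is an affirmative answer for second stages with $n$ independent blocks that use bounded integer amounts of $m$ resources. We construct a convex function $\tilde Q_\alpha$ such that the recourse function $Q$ satisfies
$$|Q(z)-\tilde Q_\alpha(z)|\le C\,L\,\omega(\varepsilon(z))$$
at every integer capacity vector $z$. Here $L$ bounds the unit penalties for deviating from capacity, and $\omega(t)$ is the risk of a unit loss that has probability $t$. The constant $C$ depends only on $m$ and the bound on resource use. The quantity $\varepsilon(z)$ replaces the total variation. It is $O(n^{-1/2})$ if, with high probability, the LP prices at $z$ are such that a fixed fraction of the blocks fluctuates along each vector of a generating set of $\mathbb Z^m$.

The second contribution concerns the scope of this bound. For identically distributed blocks, the condition follows from the aperiodicity hypothesis of the local limit theorem, imposed at the limiting prices. For server location it follows from coprimality of demands. Examples show that the order $n^{-1/2}$ is optimal and that aperiodicity cannot be dropped. They also show that the LP relaxation and the approximation of [4, 6] can have a constant error where ours vanishes.

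The third contribution is a simple family of cuts. We lift the Benders cut of the LP relaxation until it touches the integer value. In a single scenario this cut can be invalid by a constant. After the risk measure is applied, the violation is at most our error bound at the two capacities involved. Cuts that are only approximately valid were used in [18] for risk-neutral models with dispersed densities.

The proof rests on one observation. Replacing a block by an independent copy, and shifting the capacity by the resulting change in that block's resource use, leaves the LP prices unchanged and nearly preserves the integrality gap. Resampling a block can therefore take the place of translating a density. We turn this into estimates by adapting the exchangeable pair method of Röllin and Ross [19] and an argument of Kane [20].

Section 2 defines the model and the approximation, and Sect. 3 proves the error bound. Section 4 treats special cases and lower bounds. Section 5 presents the cuts and the algorithm, and Sect. 6 concludes.

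## 2 Problem definition

We write $\|\cdot\|$ for the maximum norm and $e_j$ for the $j$th unit vector. Fix positive integers $m$ and $\Delta$, and put
$$\mathcal A:=\{a\in\mathbb Z^m:\|a\|\le\Delta\},\qquad \mathcal D:=\{d\in\mathbb Z^m:0<\|d\|\le2\Delta\},\qquad M:=(2m\Delta)^m .$$
Every minor of a matrix with columns in $\mathcal D$ is at most $M$ in absolute value. The letter $C$ denotes constants that depend only on $m$ and $\Delta$ and may change from line to line. All of them are at most $(2m\Delta)^{O(m^2)}$.

### 2.1 Risk-averse recourse model with independent blocks

The model is
$$\min_{x\in X}\{c^Tx+Q(Tx)\},\qquad Q(z):=\rho(v(\xi,z)),\tag{1}$$
where $z=Tx$ is the vector of capacities. The random element $\xi=(q_1,\dots,q_n)$ consists of $n$ *blocks*. Block $i$ is a cost function $q_i:\mathcal A\to\mathbb R\cup\{+\infty\}$, and the vectors of finite cost are its *options*. The second-stage value function is
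$$v(\xi,z):=\min_{a_1,\dots,a_n\in\mathcal A}\Big\{\sum_{i=1}^nq_i(a_i)+g\Big(\sum_{i=1}^na_i-z\Big)\Big\},\qquad g(s):=\sum_{j=1}^m\big(g_j^+s_j^++g_j^-s_j^-\big).$$
The cost $q_i(a)$ may itself be the value of a mixed-integer program with random data. Only the resource use has to be integer and bounded.

**Assumption 1** The following conditions hold throughout.

- (a) $Tx\in\mathbb Z^m$ for all $x\in X$.
- (b) The blocks are independent. Each has at least one option, and its finite costs are bounded in absolute value by a deterministic number.
- (c) $0\le g_j^+,g_j^-\le L$ for all $j$, where $L>0$.

The blocks need not be identically distributed, and some may be deterministic. The bound in (b) does not enter the constants $C$.

We take the risk measure in Kusuoka form,
$$\rho(Z)=\sup_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\beta(Z)\,d\mu(\beta),\qquad \mathrm{CVaR}_\beta(Z)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac{\mathbb E(Z-\tau)^+}{1-\beta}\Big\},\tag{2}$$
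where $\mathcal M$ is a nonempty set of probability measures and $\mathrm{CVaR}_1$ is the essential supremum. On a standard atomless space, these are exactly the law invariant coherent risk measures for bounded random variables [21, 22].

**Definition 1** With the convention $1/0=+\infty$, define for $0<t\le1$
$$\omega(t):=\sup_{\mu\in\mathcal M}\int_{[0,1]}\min\Big\{1,\frac t{1-\beta}\Big\}\,d\mu(\beta),\qquad \bar\phi:=\sup_{\mu\in\mathcal M}\int_{[0,1]}\frac{d\mu(\beta)}{1-\beta}.$$

Thus $\omega(t)$ is the risk of the indicator of an event of probability $t$. The number $\bar\phi$ is the maximum distortion factor of [6], and $\omega(t)\le\bar\phi\,t$. We say that $\rho$ has *bounded distortion* if $\bar\phi<\infty$.

### 2.2 Convex approximation

A *price* is an element of $\Lambda:=\prod_j[-g_j^-,g_j^+]$. Put
$$\ell_i(\lambda):=\min_{a\in\mathcal A}\{q_i(a)+\lambda^Ta\},\qquad \ell(\xi,\lambda,z):=\sum_{i=1}^n\ell_i(\lambda)-\lambda^Tz .$$
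The minimizers in $\ell_i(\lambda)$ are the *best responses* of block $i$. The LP relaxation lets each block choose a convex combination of its options. By duality its value is
$$v_{LP}(\xi,z)=\max_{\lambda\in\Lambda}\ell(\xi,\lambda,z).$$
We call the maximizers *optimal at $z$*, and write $\lambda_z=\lambda_z(\xi)$ for the lexicographically smallest one. We omit the argument $\xi$ when it is clear.

It is convenient to represent $g$ by additional deterministic *penalty blocks*, which are not counted in $n$. For each $j$, take infinitely many blocks with options $0$ and $-e_j$ at costs $0$ and $g_j^+$. Take also infinitely many with options $0$ and $e_j$ at costs $0$ and $g_j^-$. At every price, $0$ is a best response of every penalty block.

A *plan* selects an option for each block, with all but finitely many penalty blocks at $0$. Its *load* is the sum of the selected vectors. Fractional plans are defined in the same way, using convex combinations. The *reduced cost* of option $a$ of block $i$ is $q_i(a)+\lambda^Ta-\ell_i(\lambda)\ge0$, and that of a plan is the sum over its blocks. A *base plan* for $\lambda$ is a plan with zero reduced cost.

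For $w\in\mathbb Z^m$, the least reduced cost of a plan with load $w$ is $v(w)-\ell(\lambda,w)$. For fractional plans it is
$$R(\lambda,w):=v_{LP}(w)-\ell(\lambda,w)\ge0 .$$

**Definition 2** For $\alpha\in\mathbb Z^m$ and $D\in\{1,\dots,M\}$, let $\psi_D(\xi,\lambda,\alpha)$ be the least reduced cost of a plan whose load lies in $\alpha+D\mathbb Z^m$. Put $\psi:=\max_{D\le M}\psi_D$, and for $z\in\mathbb R^m$ define
$$\tilde v_\alpha(\xi,z):=\max_{\lambda\in\Lambda}\{\ell(\xi,\lambda,z)+\psi(\xi,\lambda,\alpha)\},\qquad \tilde Q_\alpha(z):=\rho(\tilde v_\alpha(\xi,z)).$$

In $\psi_D$ it suffices to use fewer than $D$ penalty blocks of each kind. Hence the minimum is attained and is continuous in $\lambda$. The function $\tilde v_\alpha(\xi,\cdot)$ is a maximum of affine functions, and $\rho$ is convex and monotone, so $\tilde Q_\alpha$ is convex. By definition,
$$\ell(\lambda,w)+\psi_D(\lambda,w)\le v(w),\qquad\lambda\in\Lambda,\ w\in\mathbb Z^m,\ D\le M.\tag{3}$$

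Freezing a periodic correction at a fixed vector $\alpha$ is the idea behind the approximation in [4, 6]. There the correction comes from Gomory's group relaxation [23], which drops the bounds on basic variables. Definition 2 keeps all constraints within the blocks. Convex envelopes on residue classes, of which $\tilde v_\alpha$ is a maximum, also appear in [17].

**Lemma 1** *Fix $\xi$ and let $K:=2mML$.*

- *(a) If $\lambda$ is optimal at $z\in\mathbb Z^m$, then some base plan for $\lambda$ has a load $t$ with $\|t-z\|\le2m\Delta$.*
- *(b) Given any price $\lambda$ and any base plan for it, $\psi_D(\lambda,\alpha)$ is attained by a plan that differs from the base plan in fewer than $D^m$ blocks.*
- *(c) The quantities $\psi(\lambda,\alpha)$, $v(z)-v_{LP}(z)$ and $\tilde v_\alpha(z)-v_{LP}(z)$ lie in $[0,K]$ for all $\lambda\in\Lambda$ and $\alpha,z\in\mathbb Z^m$.*

**Proof** (a) An optimal fractional plan with load $z$ has zero reduced cost, so it uses only best responses. By the Shapley–Folkman lemma, $z$ is also the load of such a plan in which at most $m$ blocks are fractional. Round each of these to a best response.

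(b) Take a minimizer that differs from the base plan in as few blocks as possible. Any $D^m$ integer vectors have a nonempty subfamily with sum in $D\mathbb Z^m$, because two of their $D^m+1$ partial sums are congruent. If the minimizer differed in $D^m$ or more blocks, we could thus reset some of them to the base plan without changing the residue of the load. This does not increase the reduced cost, which contradicts our choice.

(c) Unused penalty blocks change the load by $\pm e_j$ at reduced cost at most $2L$ each. At most $M$ such changes per coordinate lead from any base plan to any residue class, and from the plan in (a) to load $z$. This gives the first two bounds, and the third follows from the first. □

## 3 Asymptotic error bound

We first define the quantity that replaces total variation. Let $\xi'=(q_1',\dots,q_n')$ be an independent copy of $\xi$, with corresponding functions $\ell_i'$. Let $\xi^{(i)}$ be $\xi$ with $q_i$ replaced by $q_i'$.

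**Definition 3** For $d\in\mathcal D$ and $\lambda\in\Lambda$, let $I_d(\lambda)$ be the set of $i\le n$ for which $q_i$ and $q_i'$ have unique best responses $a$ and $a'$ at $\lambda$, and $a'-a=d$. Put $\nu_d(\lambda):=\mathbb E|I_d(\lambda)|$ and
$$\kappa(\lambda):=\max\big\{k\ge0:\ \{d\in\mathcal D:\nu_d(\lambda)\ge k\}\text{ generates the group }\mathbb Z^m\big\}.$$
For $z\in\mathbb Z^m$, define
$$\varepsilon(z):=\inf_{k>0}\Big\{\frac{\sqrt n}k+\mathbb P\big(\kappa(\lambda_z)<k\big)\Big\}.$$

The functions $\nu_d=\nu_{-d}$ and $\kappa$ are deterministic, and $n^{-1/2}\le\varepsilon(z)\le1$. If $\kappa(\lambda_z)\ge\gamma n$ with probability at least $1-\delta$, then $\varepsilon(z)\le\delta+1/(\gamma\sqrt n)$.

The derivation has three parts. We show that the integrality gap is nearly periodic wherever $v_{LP}$ is nearly affine. Next, we show that expectations change slowly with the capacity. Finally, we use that a slowly changing mixture of functions with short periods is nearly constant.

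### 3.1 Approximate periodicity

**Lemma 2** *There is a positive integer $r\le C$, depending only on $m$ and $\Delta$, with the following property. Fix $\xi$, let $\lambda$ be optimal at $z\in\mathbb Z^m$, and put*
$$b=b(\xi,z):=\sum_{s\in\{-1,1\}^m}\big(v_{LP}(z+rs)-v_{LP}(z)\big).$$
*Then there is $D\le M$ such that for all $\alpha\in\mathbb Z^m$,*
$$\psi_D(\lambda,\alpha)\le\psi(\lambda,\alpha)\le\tilde v_\alpha(z)-v_{LP}(z)\le\psi_D(\lambda,\alpha)+Cb.\tag{4}$$
*Moreover,*
$$\psi(\lambda,z)\le v(z)-v_{LP}(z)\le\psi(\lambda,z)+Cb.\tag{5}$$

**Proof** Put
$$N_1:=M^2+2m\Delta+2\Delta M^m,\quad N_2:=2m^3M^2N_1,\quad N_3:=N_2+M^m,\quad r:=2m\Delta+2\Delta|\mathcal D|N_3+1 .$$
We have $b=\sum_sR(\lambda,z+rs)$, since the linear terms cancel. The function $R(\lambda,\cdot)$ is convex and nonnegative, so $R(\lambda,w)\le b$ whenever $\|w-z\|\le r$.

Let $(a_i^0)$ be the base plan from Lemma 1(a), with load $t$. Call $d\in\mathcal D$ *cheap* if at least $N_3$ blocks, penalty blocks included, have the option $a_i^0+d$ at reduced cost at most $b$.

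*Step 1: the cone generated by the cheap vectors is $\mathbb R^m$.* Otherwise there is $y$ with $\|y\|_1=1$ and $y^Td\le0$ for all cheap $d$. Choose $s\in\{-1,1\}^m$ with $y^Ts=1$, and put $w:=t+(r-2m\Delta)s$. Since $\|w-z\|\le r$, some fractional plan with load $w$ has reduced cost at most $b$. It puts total weight at most one on options of reduced cost greater than $b$.

Let $\mu_d$ be the total weight that this plan puts on the options $a_i^0+d$. Then $\mu_d\le N_3$ if $d$ is not cheap. Hence
$$r-2m\Delta=y^T(w-t)=\sum_{d\in\mathcal D}\mu_d\,y^Td\le2\Delta|\mathcal D|N_3,$$
which contradicts the choice of $r$.

*Step 2: there is $D\le M$ such that every $u\in D\mathbb Z^m$ is a sum of at most $2m^3M^2\|u\|$ cheap vectors.* Let $B$ be a nonsingular matrix with cheap columns, and put $D:=|\det B|$. By Cramer's rule, $B^{-1}u$ is integer and has $\ell_1$ norm at most $m^2M\|u\|$.

It remains to write $-d$, for a cheap $d$, as a sum of at most $2mM$ cheap vectors. By Step 1 and Carathéodory's theorem, $-d$ is a nonnegative combination of linearly independent cheap vectors. By Cramer's rule there is then an integer $k$ with $1\le k\le M$ such that $-kd$ is a sum of at most $mM$ cheap vectors. Add $k-1$ copies of $d$.

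*Step 3: for all $w\in\mathbb Z^m$ with $\|w-z\|\le M^2$,*
$$v(w)\le\ell(\lambda,w)+\psi_D(\lambda,w)+N_2b.\tag{6}$$
Take a plan attaining $\psi_D(\lambda,w)$ as in Lemma 1(b). Its load $w'$ satisfies $w-w'\in D\mathbb Z^m$ and $\|w-w'\|\le N_1$. By Step 2, $w-w'$ is a sum of at most $N_2$ cheap vectors. Since $N_3=N_2+M^m$, we can realize them one after another on distinct blocks that still follow the base plan, each at reduced cost at most $b$. The resulting plan has load $w$, which proves (6).

*Step 4.* Inequalities (3) and (6) with $w=z$ give (5). The first two inequalities in (4) hold by definition. For the third, let $\lambda'\in\Lambda$ and $D'\le M$. The point $z$ is a convex combination of points $w\in\alpha+DD'\mathbb Z^m$ with $\|w-z\|\le M^2$. At each of them, (3) and (6) give
$$\ell(\lambda',w)+\psi_{D'}(\lambda',\alpha)\le v(w)\le\ell(\lambda,w)+\psi_D(\lambda,\alpha)+N_2b .$$
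The outer expressions are affine in $w$, so the inequality between them also holds at $z$. Maximize over $\lambda'$ and $D'$. □

### 3.2 Exchanging blocks

The price $\lambda_z$ depends on all blocks, so we need estimates that are uniform in the price. As in [12], they come from Vapnik–Chervonenkis (VC) theory. We complete the probability space, so that the suprema below are measurable. Put $\chi_i(\lambda):=\operatorname{sign}(\ell_i(\lambda)-\ell_i'(\lambda))$.

**Lemma 3** *For every $d\in\mathcal D$,*
$$\mathbb E\sup_{\lambda\in\Lambda}\big||I_d(\lambda)|-\nu_d(\lambda)\big|\le C\sqrt n,\qquad \mathbb E\sup_{\lambda\in\Lambda}\Big|\sum_{i=1}^n\chi_i(\lambda)\Big|\le C\sqrt n .$$

**Proof** Let $\mathcal F$ be a class of indicator functions of VC dimension $V$, and let $X_1,\dots,X_n$ be independent. Then $\mathbb E\sup_{f\in\mathcal F}|\sum_i(f(X_i)-\mathbb Ef(X_i))|$ is at most an absolute constant times $\sqrt{(V+1)n}$; see [24, Sect. 8.3]. The proof there, by symmetrization and chaining, does not use identical distributions.

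We apply this to $X_i=(q_i,q_i')$ and to the events $\{i\in I_d(\lambda)\}$, $\{\chi_i(\lambda)=1\}$ and $\{\chi_i(\lambda)=-1\}$, each indexed by $\lambda$. For one pair of blocks, these events are determined by the signs of at most $2|\mathcal A|^2$ affine functions of $\lambda$. Any $h$ affine functions on $\mathbb R^m$ have at most $(2h+1)^m$ sign patterns. If $V$ pairs are shattered, it follows that $2^V\le(4|\mathcal A|^2V+1)^m$, and hence $V\le C$. Finally, $\mathbb E\chi_i(\lambda)=0$ by symmetry. □

The next lemma is the substitute for translating a density.

**Lemma 4** *For $w\in\mathbb Z^m$, let $f_w(\xi,\lambda)$ be Borel functions with values in $[0,1]$. Suppose that for some $J\ge0$ and all $w\in\mathbb Z^m$ and $d\in\mathcal D$,*
$$\mathbb E\sum_{i\in I_d(\lambda_w)}\big(f_{w+d}(\xi^{(i)},\lambda_w)-f_w(\xi,\lambda_w)\big)^+\le J\sqrt n,\tag{7}$$
*where $\lambda_w=\lambda_w(\xi)$. Then for all $z,w\in\mathbb Z^m$,*
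$$\big|\mathbb Ef_w(\xi,\lambda_w)-\mathbb Ef_z(\xi,\lambda_z)\big|\le C(1+J)\,\|w-z\|_1\,\varepsilon(z).$$

**Proof** *Step 1: an exchange identity.* Let $\lambda=\lambda_w(\xi)$ and $i\in I_d(\lambda)$. Unique best responses remain best responses near $\lambda$. Therefore the concave functions $\ell(\xi,\cdot,w)$ and $\ell(\xi^{(i)},\cdot,w+d)$ differ by a constant near $\lambda$, and $\lambda$ maximizes both. If the second had a lexicographically smaller maximizer, then points near $\lambda$ on the segment towards it would be lexicographically smaller maximizers of the first. Hence
$$\lambda_{w+d}(\xi^{(i)})=\lambda_w(\xi).$$
The same argument applies with $(w+d,-d)$ in place of $(w,d)$. So swapping $q_i$ and $q_i'$ maps the event $\{i\in I_d(\lambda_w)\}$ onto the event $\{i\in I_{-d}(\lambda_{w+d})\}$ and preserves the price. The swap also preserves probabilities. Summing over $i$, we obtain for every bounded Borel function $H$
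$$\mathbb E\sum_{i\in I_d(\lambda_w)}H(\xi^{(i)},\lambda_w)=\mathbb E\big[\,|I_{-d}(\lambda_{w+d})|\,H(\xi,\lambda_{w+d})\big].\tag{8}$$

*Step 2: one shift.* Fix $k>0$. For Borel sets $\Gamma\subseteq\Lambda$, put $P_w(\Gamma):=\mathbb E[\mathbf 1_\Gamma(\lambda_w)f_w(\xi,\lambda_w)]$. Suppose that $\nu_d\ge k$ on $\Gamma$. In (8), take $H=f_{w+d}/\nu_d$ for prices in $\Gamma$ and $H=0$ otherwise.

By Lemma 3 and $\nu_d=\nu_{-d}$, the right side of (8) is at least $P_{w+d}(\Gamma)-C\sqrt n/k$. By (7) and Lemma 3, the left side is at most $P_w(\Gamma)+(C+J)\sqrt n/k$. Thus
$$P_{w+d}(\Gamma)-P_w(\Gamma)\le C(1+J)\sqrt n/k.\tag{9}$$

*Step 3: a unit shift.* Let $G:=\{\lambda:\kappa(\lambda)\ge k\}$ and $u=\pm e_j$. Partition $G$ into finitely many cells according to the set $\{d:\nu_d(\lambda)\ge k\}$. For each cell this set is symmetric and generates $\mathbb Z^m$, so $u$ is a sum of its elements.

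We bound the partial sums by the Steinitz lemma, as in [25]. This lemma states that vectors in $\mathbb R^m$ of norm at most $2\Delta$ with sum zero can be ordered so that all partial sums have norm at most $2m\Delta$. Apply it to the summands together with $-u$, rotate the order so that $-u$ comes last, and delete loops. For each cell this gives a simple path from $0$ to $u$ within $\{y:\|y\|\le4m\Delta\}$, all of whose steps $d$ satisfy $\nu_d\ge k$ on that cell.

Let $\Gamma_{y,d}$ be the union of the cells whose path steps from $y$ to $y+d$. Telescoping along each path gives
$$P_{w+u}(G)-P_w(G)=\sum_{\|y\|\le4m\Delta}\ \sum_{d\in\mathcal D}\big(P_{w+y+d}(\Gamma_{y,d})-P_{w+y}(\Gamma_{y,d})\big).$$
The sum has at most $C$ terms, and (9) applies to each. Adding up unit shifts, in both directions, yields
$$|P_w(G)-P_z(G)|\le C(1+J)\|w-z\|_1\sqrt n/k.\tag{10}$$

*Step 4.* Applied to the constant functions $f_w=1$, inequality (10) gives
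$$\mathbb P(\lambda_w\notin G)\le\mathbb P(\lambda_z\notin G)+C\|w-z\|_1\sqrt n/k.$$
Moreover, $0\le\mathbb Ef_w(\xi,\lambda_w)-P_w(G)\le\mathbb P(\lambda_w\notin G)$, and likewise at $z$. Combine these bounds with (10) and take the infimum over $k$. □

A first consequence is that $v_{LP}$ is nearly affine around $z$ on average.

**Lemma 5** *For $z,w\in\mathbb Z^m$,*
$$\mathbb E\big[R(\lambda_z,w)+R(\lambda_w,z)\big]\le CL\|w-z\|_1^2\,\varepsilon(z).$$
*In particular, $\mathbb E\,b(\xi,z)\le CL\varepsilon(z)$.*

**Proof** The functions $f_w(\xi,\lambda)=(e_j^T\lambda+L)/(2L)$ satisfy (7) with $J=0$. Lemma 4 gives $\|\mathbb E\lambda_z-\mathbb E\lambda_w\|\le CL\|w-z\|_1\varepsilon(z)$. Now use the identities
$$R(\lambda_z,w)+R(\lambda_w,z)=(\lambda_z-\lambda_w)^T(w-z),\qquad b(\xi,z)=\sum_sR(\lambda_z,z+rs).\qquad\square$$

Risk aversion causes a further difficulty. An exchange alters the total cost and may move a scenario into or out of the tail. The next lemma shows that this is rare. It is a variant of Kane's sensitivity bound for intersections of halfspaces [20].

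**Lemma 6** *Let $Y:=v_{LP}(\xi,z)$ and $Y_i:=v_{LP}(\xi^{(i)},z)$. For every $t\in\mathbb R$,*
$$\sum_{i=1}^n\mathbb P(Y\le t<Y_i)\le C\sqrt n .$$

**Proof** Evaluating the dual problem for $\xi^{(i)}$ at $\lambda_z(\xi)$ gives $Y-Y_i\le\ell_i(\lambda_z)-\ell_i'(\lambda_z)$. Hence $\operatorname{sign}(Y-Y_i)\le\chi_i(\lambda_z)$. The pair $(Y,Y_i)$ is exchangeable, so $\operatorname{sign}(Y-Y_i)$ integrates to zero over the event that both variables exceed $t$. Therefore
$$\mathbb P(Y\le t<Y_i)=\mathbb P(Y_i\le t<Y)=\mathbb E\big[\mathbf 1_{\{Y>t\}}\operatorname{sign}(Y-Y_i)\big]\le\mathbb E\big[\mathbf 1_{\{Y>t\}}\chi_i(\lambda_z)\big].$$
Sum over $i$ and apply Lemma 3. □

### 3.3 The error bound

As in [5, 6], we first treat the expected excess and then pass to $\rho$ through (2).

**Proposition 1** *For all $z,\alpha\in\mathbb Z^m$ and $\tau\in\mathbb R$,*
$$\big|\mathbb E(v(\xi,z)-\tau)^+-\mathbb E(\tilde v_\alpha(\xi,z)-\tau)^+\big|\le CL\,\varepsilon(z).$$

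**Proof** Fix $z$ and $\tau$, and let $Y$ and $Y_i$ be as in Lemma 6. For $p\in[0,K]$, put
$$\Phi(y,p):=(y+p-\tau)^+-(y-\tau)^+=\int_0^p\mathbf 1_{\{y>\tau-t\}}\,dt .$$
This function has values in $[0,K]$ and is nondecreasing and 1-Lipschitz in $p$. Define
$$F(\alpha):=\mathbb E\,\Phi\big(Y,\psi(\xi,\lambda_z,\alpha)\big),\qquad\alpha\in\mathbb Z^m .$$
By (4), (5) and Lemma 5, the two expectations in the statement are within $CL\varepsilon(z)$ of $\mathbb E(Y-\tau)^++F(z)$ and $\mathbb E(Y-\tau)^++F(\alpha)$, respectively. It therefore suffices to prove
$$|F(\alpha)-F(z)|\le CL\varepsilon(z).\tag{11}$$

*Step 1: condition (7).* Fix $\alpha$ and define
$$f_w(\xi,\lambda):=K^{-1}\Phi\big(v_{LP}(\xi,z),\psi(\xi,\lambda,\alpha+w-z)\big).$$
Given $\xi$, $\lambda$ and $w$, write $\alpha':=\alpha+w-z$. Fix a base plan, and for each $D\le M$ choose a minimizer for $\psi_D(\xi,\lambda,\alpha')$ as in Lemma 1(b). Call a block exceptional if one of these minimizers departs from the base plan there. There are fewer than $M^{m+1}$ exceptional blocks.

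Let $i\in I_d(\lambda)$ be non-exceptional. Each minimizer uses the unique best response of $q_i$. Replacing it by that of $q_i'$ gives a plan for $\xi^{(i)}$ with the same reduced cost and with load shifted by $d$. Hence $\psi(\xi^{(i)},\lambda,\alpha'+d)\le\psi(\xi,\lambda,\alpha')$, and so
$$f_{w+d}(\xi^{(i)},\lambda)-f_w(\xi,\lambda)\le\frac1K\int_0^K\mathbf 1_{\{Y\le\tau-t<Y_i\}}\,dt .$$
Each exceptional block contributes at most one to the sum in (7). By Lemma 6, (7) holds with $J\le C$.

*Step 2: $F$ changes slowly.* Let $u=\pm e_j$. Lemma 4 with $w=z+u$ gives
$$F(\alpha)\le\mathbb E\,\Phi\big(Y,\psi(\lambda_{z+u},\alpha+u)\big)+CL\varepsilon(z).$$
By Definition 2 and (4),
$$\psi(\lambda_{z+u},\alpha+u)\le\tilde v_{\alpha+u}(z)-\ell(\lambda_{z+u},z)\le\psi(\lambda_z,\alpha+u)+Cb(\xi,z)+R(\lambda_{z+u},z).$$
Lemma 5 now yields $F(\alpha)\le F(\alpha+u)+CL\varepsilon(z)$. Since $\alpha$ and $u$ are arbitrary,
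$$|F(\alpha)-F(\alpha')|\le CL\varepsilon(z)\,\|\alpha-\alpha'\|_1,\qquad\alpha,\alpha'\in\mathbb Z^m.\tag{12}$$

*Step 3: averaging over all short periods at once.* We use the classical Jackson kernel
$$\theta(t):=\frac3{4M}\left(\frac{\sin(\pi t/(2M))}{\pi t/(2M)}\right)^4 .$$
It has integral one, and its Fourier transform $\int\theta(t)e^{-2\pi\mathrm ist}dt$ vanishes for $|s|\ge1/M$. By Poisson summation, $\sum_{t\in j+D\mathbb Z}\theta(t)=1/D$ for all integers $j$ and $1\le D\le M$. In particular, $\theta$ is a probability mass function on $\mathbb Z$. Its first absolute moment is at most $3M$, because $\theta(t)\le M^{-1}\min\{1,(M/t)^4\}$.

Let $U\in\mathbb Z^m$ be independent of $\xi$, with independent coordinates distributed according to $\theta$. Then $U$ is uniform modulo every $D\le M$. For fixed $\xi$, inequality (4) shows that $\Phi(Y,\psi(\lambda_z,\cdot))$ is uniformly within $Cb(\xi,z)$ of a function that is periodic modulo some $D\le M$. The average of that periodic function over $\alpha+U$ does not depend on $\alpha$. Hence
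$$|\mathbb EF(\alpha+U)-\mathbb EF(z+U)|\le C\,\mathbb Eb(\xi,z)\le CL\varepsilon(z).$$
By (12) and $\mathbb E\|U\|_1\le3mM$, these two averages are within $CL\varepsilon(z)$ of $F(\alpha)$ and $F(z)$. This proves (11). □

**Theorem 1** *Let Assumption 1 hold and let $\rho$ be given by (2). There is a constant $C\le(2m\Delta)^{O(m^2)}$, depending only on $m$ and $\Delta$, such that for all $z,\alpha\in\mathbb Z^m$,*
$$|Q(z)-\tilde Q_\alpha(z)|\le C\,L\,\omega(\varepsilon(z)).$$
*In particular, if $\kappa(\lambda)\ge\gamma n>0$ for all $\lambda\in\Lambda$, then*
$$\sup_{z\in\mathbb Z^m}|Q(z)-\tilde Q_\alpha(z)|\le\frac{C\,L\,\bar\phi}{\gamma\sqrt n}.$$

**Proof** By Lemma 1(c), $|v(\xi,z)-\tilde v_\alpha(\xi,z)|\le K$. Together with Proposition 1, this gives for every $\beta\in[0,1]$
$$\big|\mathrm{CVaR}_\beta(v(\xi,z))-\mathrm{CVaR}_\beta(\tilde v_\alpha(\xi,z))\big|\le CL\min\Big\{1,\frac{\varepsilon(z)}{1-\beta}\Big\}.$$
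Integrate with respect to $\mu\in\mathcal M$ and take the supremum. The second statement follows from $\varepsilon(z)\le1/(\gamma\sqrt n)$ and $\omega(t)\le\bar\phi\,t$. □

The bound concerns the absolute error, while the total cost is typically of order $n$. One convex function serves all capacities, and its accuracy at $z$ depends only on $\varepsilon(z)$. The first bound also tends to zero with $\varepsilon(z)$ for unbounded distortions, provided that $\omega(t)\to0$ as $t\downarrow0$.

## 4 Error bounds for special cases

### 4.1 Identically distributed blocks

Suppose that all blocks have the same distribution, and that neither this distribution nor $g$ depends on $n$. Consider the options that are the unique best response at a price $\lambda$ with positive probability. Call $\lambda$ *aperiodic* if their differences generate $\mathbb Z^m$. Put $\bar\ell(\lambda):=\mathbb E\ell_1(\lambda)$.

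**Corollary 1** *Let $\mathcal Z\subset\mathbb R^m$ be compact. Suppose that for every $\zeta\in\mathcal Z$, all maximizers of $\bar\ell(\lambda)-\lambda^T\zeta$ over $\Lambda$ are aperiodic. Then $\varepsilon(z)=O(n^{-1/2})$, uniformly over integer $z\in n\mathcal Z$. If $\bar\phi<\infty$, the same holds for $|Q(z)-\tilde Q_\alpha(z)|$.*

**Proof** We have $\kappa=n\kappa_1$, where $\kappa_1$ does not depend on $n$ and is positive exactly at aperiodic prices. Being a unique best response is an open condition on $\lambda$. By Fatou's lemma the functions $\nu_d$ are lower semicontinuous, and hence so is $\kappa_1$.

The maximizers for all $\zeta\in\mathcal Z$ together form a compact set, so $\kappa_1\ge2\gamma$ on this set for some $\gamma>0$. The set $\{\kappa_1\le\gamma\}$ is compact as well. Hence there is $\eta>0$ such that each of its elements is suboptimal by at least $3\eta$ for every $\zeta\in\mathcal Z$.

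For $z\in n\mathcal Z$, it follows that $\kappa(\lambda_z)>\gamma n$ whenever $\sup_\lambda|n^{-1}\sum_i\ell_i(\lambda)-\bar\ell(\lambda)|\le\eta$. The $\ell_i$ are uniformly bounded and uniformly Lipschitz. Hoeffding's inequality on a finite net of prices shows that this event fails with exponentially small probability. Take $k=\gamma n$ in Definition 3 and apply Theorem 1. □

### 4.2 Server location

The second stage of the server location problem [9], with capacities $z$, is
$$\min\Big\{\sum_{i,j}q_{ij}y_{ij}+\sum_jg_j^+s_j:\ \sum_id_{ij}y_{ij}-s_j\le z_j,\ \ \sum_jy_{ij}=h_i,\ \ y_{ij}\in\{0,1\},\ s_j\ge0\Big\}.$$
Let the demands $d_{ij}\in\{1,\dots,\Delta\}$ and the real costs $q_{ij}$ be deterministic. Let the $h_i$ be independent Bernoulli variables with mean $p\in(0,1)$. A client who is present has the options $d_{ij}e_j$, and an absent client has the single option $0$.

Let $n_{jd}(\lambda)$ count the clients $i$ with $d_{ij}=d$ for whom $j$ is the unique minimizer of $q_{il}+\lambda_ld_{il}$ over the servers $l$. Call $\lambda$ *$\gamma$-coprime* if, for every server $j$, the demands $d$ with $n_{jd}(\lambda)\ge\gamma n$ have greatest common divisor one.

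**Corollary 2** *If $\gamma>0$ and $\lambda_z$ is $\gamma$-coprime with probability at least $1-\delta$, then*
$$|Q(z)-\tilde Q_\alpha(z)|\le CL\bar\phi\Big(\delta+\frac1{\gamma p(1-p)\sqrt n}\Big).$$

**Proof** We have $\nu_{de_j}(\lambda)=p(1-p)\,n_{jd}(\lambda)$. Hence $\kappa(\lambda)\ge\gamma p(1-p)n$ at every $\gamma$-coprime price, and Theorem 1 applies. □

For example, suppose that each server has two coprime demands, each shared by $\gamma n$ clients whose cost advantage at that server exceeds $L\Delta$. Then every price is $\gamma$-coprime, and the bound holds for all $z$ with $\delta=0$, whatever the data of the other clients. On the other hand, the condition fails if a closed server is priced so highly that it attracts nobody.

### 4.3 Lower bounds in a batch model

Take $m=1$, $\Delta=L=g_1^+=2$ and $g_1^-=0$. There are $N$ random blocks, each with a single option $h_i$ at zero cost, where the $h_i$ are independent and uniform on $\{0,1\}$. There are also $N$ deterministic blocks with options $0$ and $-2$ at costs $0$ and $2$. Thus unit demands are covered by batches of size two. With $H:=\sum_ih_i$,
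$$v(\xi,z)=2\big\lceil(H-z)/2\big\rceil^+\qquad\text{for integers }z\ge-N .$$
Here $n=2N$ and $\kappa\equiv N/4$, so $\varepsilon(z)\le8/\sqrt n$ for all $z$.

**Proposition 2** *In the batch model, let $N\ge3$ be odd and $\rho=\mathrm{CVaR}_{1/2}$. Then every convex function $\hat Q$ satisfies*
$$\max_{z\in\{-1,0,1,2\}}|Q(z)-\hat Q(z)|\ge\frac1{2\sqrt n}.$$

**Proof** The cost is nondecreasing in $H$, and $\mathbb P(H>N/2)=1/2$. Hence for $z\in\{-1,0,1,2\}$,
$$Q(z)=\mathbb E[H\mid H>N/2]-z+\tfrac12-\tfrac12(-1)^z\eta,\qquad\eta:=\mathbb E[(-1)^H\mid H>N/2].$$
The alternating sum of binomial coefficients telescopes, which gives
$$|\eta|=2^{1-N}\binom{N-1}{(N-1)/2}\ge\frac1{\sqrt{2N}}=\frac1{\sqrt n}.$$
So $Q(z-1)-2Q(z)+Q(z+1)=-2|\eta|$ for $z=0$ or $z=1$. The same second difference of $\hat Q$ is nonnegative, and the two differ by at most four times the maximum error. □

Thus the order in Theorem 1 cannot be improved by any choice of convex function. The next two examples concern the hypotheses and the construction.

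**Example 1** Replace each demand $h_i$ by $2h_i$ and take $\rho=\mathbb E$. Then $\kappa\equiv0$, and $Q(0)-2Q(1)+Q(2)=-2\,\mathbb P(H\ge1)\le-1$ for all $N$. So dispersion without aperiodicity is not enough. Some dependence on the risk measure is needed too. In the original batch model with $\rho=\mathrm{CVaR}_1$, we have $Q(z)=2\lceil(N-z)/2\rceil$ for $0\le z\le N$, which does not approach convexity.

**Example 2** Take $\rho=\mathbb E$ and add one block to the batch model. It can supply a single unit at cost $3/2$, but only if an independent fair coin $h_0$ equals one. For integers $z\ge0$, a standard-form description is
$$v(\xi,z)=\min\{2y_1+\tfrac32y_2:\ 2y_1+y_2-y_3=H-z,\ \ y_2+y_4=h_0,\ \ y\in\mathbb Z_+^4\}.$$
The dual feasible bases are $\{y_3,y_4\}$ and $\{y_1,y_4\}$. Their group relaxations drop the constraint $y_4\ge0$ and therefore ignore the coin. For an integer shift $(\alpha_1,\alpha_2)$, the approximation of [4, 6] is thus
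$$\max\big\{0,\ H-z+\tfrac12\mathbf 1_{\{H-\alpha_1\text{ odd}\}}\big\}.$$
At $z=0$ its mean is $N/2+1/4$, and the LP relaxation has mean $N/2$, whereas $Q(0)=N/2+3/8$. All three vanish at $z=N+1$, so adding a constant repairs neither approximation. By Theorem 1, the error of $\tilde Q_\alpha$ is $O(n^{-1/2})$ at all integer capacities.

## 5 Benders decomposition algorithm

The function $\tilde Q_\alpha$ involves moduli up to $M$ and is expensive to evaluate. We now show that Theorem 1 can be exploited without evaluating it.

### 5.1 Algorithm construction

Let $\hat\lambda(\xi,z)$ be any measurable choice of an optimal price at $z$. In scenario $\xi$, consider the affine function
$$z'\mapsto v(\xi,z)-\hat\lambda(\xi,z)^T(z'-z).$$
It has the slope of the LP relaxation and is exact at $z$. It need not be a lower bound. In the batch model it exceeds $v(\xi,z+1)$ by one whenever $H-z$ is positive and odd. Such violations largely cancel under the risk measure, however far $z'$ is from $z$.

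**Theorem 2** *In the setting of Theorem 1, for all $z,z'\in\mathbb Z^m$,*
$$\rho\big(v(\xi,z)-\hat\lambda(\xi,z)^T(z'-z)\big)\le Q(z')+CL\big(\omega(\varepsilon(z))+\omega(\varepsilon(z'))\big).$$

**Proof** Write $\hat\lambda=\hat\lambda(\xi,z)$ and $Z:=\min\{K,Cb(\xi,z)\}$, with $C$ as in (5). By (5), Lemma 1(c) and Definition 2 with $\alpha=z$,
$$v(z)-\hat\lambda^T(z'-z)=\ell(\hat\lambda,z')+v(z)-v_{LP}(z)\le\ell(\hat\lambda,z')+\psi(\hat\lambda,z)+Z\le\tilde v_z(z')+Z .$$
Since $\rho$ is monotone and subadditive, the left side of the claim is at most $\tilde Q_z(z')+\rho(Z)$. Theorem 1 bounds the first term. For the second, $\mathrm{CVaR}_\beta(Z)\le\min\{K,CL\varepsilon(z)/(1-\beta)\}$ by Lemma 5, so $\rho(Z)\le CL\omega(\varepsilon(z))$. □

For the algorithm, let $\rho$ be spectral. That is, $\rho(Z)=\int_0^1\phi(p)F_Z^{-1}(p)\,dp$ for a nonnegative, nondecreasing function $\phi$ with integral one. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and for a sample size $S$ put $\phi_s:=\int_{(s-1)/S}^{s/S}\phi(p)\,dp$.

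By [6, Lemma 5], the empirical risk of numbers $u_1,\dots,u_S$ is the maximum of $\sum_s\phi_su_{\pi(s)}$ over permutations $\pi$, and sorting in increasing order attains it. We keep this linearization and the outer loop of [6], and change the scenario cuts.

**Algorithm 1** (input: sample size $S$ and tolerance $\delta\ge0$)

1. Choose $x\in X$ and set $\Theta\equiv-\infty$.
2. Put $z:=Tx$. For $s=1,\dots,S$, compute $v(\xi^s,z)$ and $\hat\lambda(\xi^s,z)$. Let $\pi$ sort the values $v(\xi^s,z)$ in increasing order, and form
$$\vartheta_z(z'):=\sum_{s=1}^S\phi_s\big(v(\xi^{\pi(s)},z)-\hat\lambda(\xi^{\pi(s)},z)^T(z'-z)\big).$$
3. If $\vartheta_z(z)\le\Theta(z)+\delta$, return $\hat x_S:=x$.
4. Replace $\Theta$ by $\max\{\Theta,\vartheta_z\}$. Let $x$ minimize $c^Tx+\Theta(Tx)$ over $X$, and go to step 2.

An iteration solves one second-stage problem and its LP relaxation per scenario. It adds a single linear inequality to the master problem and no integer variables.

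### 5.2 Performance guarantee

**Theorem 3** *Let Assumption 1 hold, let $\rho$ be spectral, and let $X$ be finite and nonempty. Put $\bar\varepsilon:=\max_{x\in X}\varepsilon(Tx)$, and let $\eta^*$ be the optimal value of (1). Then Algorithm 1 terminates, and with probability one*
$$\limsup_{S\to\infty}\big(c^T\hat x_S+Q(T\hat x_S)-\eta^*\big)\le\delta+CL\,\omega(\bar\varepsilon).$$

**Proof** The algorithm stops at the latest when a capacity vector is visited for the second time.

Consider the finitely many bounded random variables $v(\xi,z)-\hat\lambda(\xi,z)^T(z'-z)$ with $z,z'\in TX$. Let $\delta_S$ be the largest absolute difference between their empirical and true risks. With probability one their empirical quantile functions converge almost everywhere, so $\delta_S\to0$ by dominated convergence.

The value $\vartheta_z(z')$ is at most the corresponding empirical risk, with equality if $z'=z$. Hence $Q(z)\le\vartheta_z(z)+\delta_S$, and Theorem 2 gives $\Theta\le Q+CL\omega(\bar\varepsilon)+\delta_S$ on $TX$. The algorithm does not stop in its first iteration, so $\hat x_S$ solves the final master problem. For an optimal solution $x^*$ of (1), it follows that
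$$\begin{aligned}c^T\hat x_S+Q(T\hat x_S)&\le c^T\hat x_S+\Theta(T\hat x_S)+\delta+\delta_S\\&\le c^Tx^*+\Theta(Tx^*)+\delta+\delta_S\\&\le\eta^*+\delta+CL\omega(\bar\varepsilon)+2\delta_S.\qquad\square\end{aligned}$$

## 6 Conclusion

Approximate convexity of integer recourse does not require a density. With a fixed number of resources and bounded integer resource use, many independent blocks suffice, provided that their best responses are sufficiently aperiodic. For bounded penalties and bounded distortion the error is then $O(n^{-1/2})$, and this order is optimal. Binary variables and discrete data are allowed, and the integrality gap need not vanish.

The result is asymptotic. Its constant is polynomial in $\Delta$ for fixed $m$ but grows quickly with $m$, and it gives no numerical certificate for the 50-client instances in [6]. It would be useful to know whether assignment structure permits a constant that is polynomial in $m$. Two other open cases are real-valued resource use and capacities at which only some of the resources are in use.
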